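\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\arabic{section}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Real}{\mathbb{R}}

\title{Identifying Direct Causes\\ using a Gaussian Tilt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventions on a target variable can reveal its direct causes. For linear models, Du, Xiang, and Soloveychik showed that when the coefficient of every parent varies across environments, an invariant matching relation that predicts the target from a superset of its parents must also use all the parents in its auxiliary regression. Their proof rests on a representation of the best linear predictor taken from earlier work. We give a short, self-contained proof from a single observation: one may assume Gaussian noise, and then the intervention multiplies the conditional law of the target by an exponential, which merely shifts its mean. The size of the shift is explicit. As a result, when the noise variances are positive, the conditions on the matching parameter in the original theorem can be dropped.
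\end{abstract}

\begin{IEEEkeywords}
Causal parents, linear models, invariant matching, exponential tilting.
\end{IEEEkeywords}

\section{Introduction}

\noindent Which of the features $X=(X_1,\ldots,X_d)^\top$ are direct causes of a target $Y\in\Real$? With data from one environment, the answer requires further assumptions, such as the non-Gaussian noise of LiNGAM~\cite{lingam}. With data from several environments $e\in\Ecal$, invariant causal prediction~\cite{icp} searches for sets $S$ such that the conditional law $\Pcal_e(Y|X_S)$ is the same for all $e$. The parent set $PA(Y)$ is one of them as long as the assignment of $Y$ is left alone. For a target whose assignment does change, Du and Xiang~\cite{dx-eusipco,dx} introduced the invariant matching property (IMP), which ties the regression of $Y$ on $X_S$ to the regression of a feature $X_k$ on $X_R$. Du, Xiang, and Soloveychik~\cite[Theorem~1]{dxs} then gave conditions under which $PA(Y)\subseteq S$ forces $PA(Y)\subseteq R$, and used this to estimate $PA(Y)$ by voting.

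Their proof is the only one we know of. Its main input is taken from the proof of~\cite[Theorem~1]{dx}: the coefficients of the regression of $Y$ on $X_S$ are an invariant vector plus an invariant multiple of the causal coefficients. This leads one to ask \emph{whether the change in the regression can be found without computing the regression}. In Section~\ref{sec:ident} we read it off from the ratio of two univariate Gaussian densities. The argument does not solve the structural equations, manipulate covariance matrices, or follow the intervention through the descendants of $Y$, and it uses no result of~\cite{dx-eusipco,dx,dxs}. Section~\ref{sec:examples} shows why three of the hypotheses are needed.

The ingredients are classical. Unchanged mechanisms cancel from a likelihood ratio~\cite{pearl}, a fact that also underlies score-based methods~\cite{varici}. Reweighting a conditional law by Bayes' rule is the standard correction for label shift~\cite{saerens}, and reweighting by an exponential is known as tilting, or the Esscher transform. Regression coefficients are also compared across environments in the estimation of difference graphs~\cite{wang,bystrova}, where many mechanisms may change and cancellations are excluded by faithfulness-type assumptions.

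\section{Background and Problem Formulation}

\subsection{Linear Models with an Intervened Target~\cite{dx,dxs}}

For each $e\in\Ecal$, let $\Pcal_e$ be the law of $(X^e,Y^e)$ in the linear structural causal model
\begin{equation*}
\mathcal{M}^{1,e}:\quad
\begin{cases}
X^e=\alpha Y^e+BX^e+\varepsilon_X^e,\\
Y^e=(\beta^e)^\top X^e+\varepsilon_Y^e.
\end{cases}
\end{equation*}
The $d+1$ noise variables are independent and have finite variances. Their laws do not depend on $e$, and they need not be Gaussian or centered. As in~\cite{dx}, the environments share one directed acyclic graph, and $\beta_j^e=0$ for $j\notin PA(Y)$.

Throughout, $\operatorname{Cov}(X^e)$ is nonsingular. This is implicit in~\cite{dxs}, where least squares coefficients are defined and then compared one by one. It means that two affine functions that agree almost surely at $X^e$ agree on all of $\Real^d$.

\subsection{Invariant Matching Property (IMP)~\cite{dx}}

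Let $\E_{l,\Pcal}[\,\cdot\,|\,\cdot\,]$ denote the affine predictor with minimum mean squared error under $\Pcal$. Given $k\in\{1,\ldots,d\}$ and $R,S\subseteq\{1,\ldots,d\}$ with $k\notin R$, define the affine functions
\begin{align*}
L_e(x)&:=\E_{l,\Pcal_e}[Y\,|\,X_S=x_S],\\
M_e(x)&:=\E_{l,\Pcal_e}[X_k\,|\,X_R=x_R],\qquad x\in\Real^d.
\end{align*}

\begin{definition}[\cite{dx}]
The tuple $(k,R,S)$ satisfies the \emph{IMP} if there are $\lambda\in\Real$ and $\eta\in\Real^d$ such that
\begin{equation}
L_e(x)=\lambda M_e(x)+\eta^\top x\quad\text{for all $e$ and $x$}.
\label{eq:imp}
\end{equation}
\end{definition}

Following~\cite{dxs}, we call $\lambda$ \emph{identifiable} if the functions $M_e$, $e\in\Ecal$, are not all equal. The theorem of~\cite{dxs} is stated under the next assumption, which we will need only in Remark~\ref{rem:exact}.

\begin{assumption}\label{as:child}
The target has a child, that is, $\alpha\neq0$.
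\end{assumption}

\section{Identifiability}
\label{sec:ident}

The term $\eta^\top x$ in~\eqref{eq:imp} is the same in every environment, so the coefficients of $L_e$ can change only inside $R$. We will see that they change exactly where $\beta^e$ does. To reach every parent, we therefore use the condition of~\cite{dxs}:
\begin{equation}
e\mapsto\beta_j^e\ \text{ is nonconstant for each } j\in PA(Y).
\label{eq:vary}
\end{equation}
Case~(a) below is~\cite[Theorem~1]{dxs}, without Assumption~\ref{as:child}. Case~(b) comes from the same proof.

\begin{theorem}\label{thm:main}
Consider model $\mathcal{M}^{1,e}$ with~\eqref{eq:vary}, and let $(k,R,S)$ satisfy the IMP with $PA(Y)\subseteq S$. Suppose that
\begin{itemize}
\item[(a)] $\lambda$ is nonzero and identifiable, or
\item[(b)] all noise variances are positive.
\end{itemize}
Then $PA(Y)\subseteq R$.
\end{theorem}

\begin{IEEEproof}
Fix $h\in\Ecal$. We claim that there is a constant $c$ such that, for all $e$ and $x$,
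\begin{equation}
L_e(x)-L_h(x)=c\,(\beta^e-\beta^h)^\top x.
\label{eq:shift}
\end{equation}
Since $L_e$ depends only on means and covariances, we may take all the noise variables to be Gaussian, with $\varepsilon_Y^e\sim\Ncal(\mu,\sigma^2)$. If $\sigma=0$, then $L_e(x)=(\beta^e)^\top x+\mu$ and $c=1$ works. Let $\sigma>0$. The law $\Pcal_e$ is the product of the conditional laws of the variables given their parents, and only the factor of $Y$ depends on $e$. Hence
\begin{equation}
\begin{split}
\frac{d\Pcal_e}{d\Pcal_h}(x,y)
&=\frac{\exp\{-(y-\mu-(\beta^e)^\top x)^2/(2\sigma^2)\}}
       {\exp\{-(y-\mu-(\beta^h)^\top x)^2/(2\sigma^2)\}}\\
&=w\exp(ty),
\end{split}
\label{eq:ratio}
\end{equation}
where $t=(\beta^e-\beta^h)^\top x/\sigma^2$ and $w>0$ are functions of $x_S$ alone, because $PA(Y)\subseteq S$.

Under $\Pcal_h$, the law of $Y$ given $X_S=x_S$ is $\Ncal(L_h(x),\tau^2)$ for a constant $\tau\ge0$. By~\eqref{eq:ratio} and Bayes' rule, its counterpart under $\Pcal_e$ is obtained by multiplying by $\exp(ty)$ and normalizing. Completing the square gives $\Ncal(L_h(x)+\tau^2t,\tau^2)$; for the point mass $\tau=0$ this is immediate. The mean of this law is $L_e(x)$, so~\eqref{eq:shift} holds with $c=\tau^2/\sigma^2$, almost surely and thus for all $x$.

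Now~\eqref{eq:imp} and~\eqref{eq:shift} give
\begin{equation*}
c\,(\beta^e-\beta^h)^\top x=\lambda\bigl(M_e(x)-M_h(x)\bigr).
\end{equation*}
Here $c\neq0$: in case~(a) the right side is nonzero for some $e$ and $x$, and in case~(b) the covariance of $(X^h,Y^h)$ is nonsingular, so $\tau>0$. The right side depends only on $x_R$. Thus $\beta_j^e=\beta_j^h$ for all $e$ and all $j\notin R$, and by~\eqref{eq:vary} no such $j$ is a parent of $Y$.
\end{IEEEproof}
\smallskip

With an unspecified constant, \eqref{eq:shift} is a form of the first matching property of~\cite[Theorem~1]{dx} (see~\cite[Theorem~1]{dx-eusipco} for $S=\{1,\ldots,d\}$). In case~(a), the last paragraph of the proof is the coefficient comparison of~\cite{dxs}. The simplification lies in deriving~\eqref{eq:shift} from~\eqref{eq:ratio}, which also identifies $c$ as a ratio of variances. It is noted in~\cite{dxs} that further explicit calculations remove the condition $\lambda\ne0$ with probability one when $\sigma^2$ is drawn from a continuous distribution. Case~(b) removes both conditions on $\lambda$ for every choice of positive noise variances.

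\begin{remark}\label{rem:exact}
For centered noise with positive variances, Assumption~\ref{as:child} and~\eqref{eq:vary} make $PA(Y)$ equal to the intersection of the sets $R$ over all IMPs with $PA(Y)\subseteq S$. By Theorem~\ref{thm:main}, it is enough to find one IMP with $R=S=PA(Y)$. In the spirit of~\cite[Corollary~2]{dx}, let $X_k$ be the first child of $Y$ in a causal order. Then $X_k=\alpha_kY+U$, where $U$ involves only the noise of $X_k$ and non-descendants of $Y$. The law of $(U,X_{PA(Y)})$ is invariant, so $M_e-\alpha_kL_e$ is an invariant linear function. This is~\eqref{eq:imp} with $\lambda=1/\alpha_k$.
\end{remark}

\begin{remark}
In case~(b), the means of all the noise variables may vary with $e$, as in the simulations of~\cite{dxs}. Centering the noise leaves the slopes of $L_e$ and $M_e$ unchanged. Thus~\eqref{eq:shift} holds up to an additive constant, and the conclusion uses only the slopes.
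\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, acyclicity can be replaced by unique solvability of the structural equations. For $\sigma>0$, the Gaussian law $\Pcal_e$ lives on the affine subspace defined by the equations with zero noise variance, and this subspace does not depend on $e$. By a linear change of variables, the density of $\Pcal_e$ there is a constant times the product of the remaining noise densities. So~\eqref{eq:ratio} only gains a constant factor, which is absorbed into $w$.
\end{remark}

\section{Examples}
\label{sec:examples}

Each example below drops one hypothesis of Theorem~\ref{thm:main} and has an IMP with an identifiable $\lambda\neq0$ but $PA(Y)\not\subseteq R$. Assumption~\ref{as:child} and~\eqref{eq:vary} are in force. Unless stated otherwise, the root variables and noise variables are independent and standard normal.

\subsection{A Parent Outside $S$}

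Let $Y=\beta_1^eX_1+\beta_2^eX_2+\varepsilon_Y$ and $X_3=Y+\varepsilon_3$. For $k=3$ and $R=S=\{1\}$, we have $L_e(x)=M_e(x)=\beta_1^ex_1$. The IMP holds with $\lambda=1$ and $\eta=0$, and $R$ misses the parent $X_2$.

\subsection{Collinear Features}

Let $X_2=X_1$, $Y=\beta^eX_1+\varepsilon_Y$, and $X_3=Y+\varepsilon_3$. For $(k,R,S)=(3,\{2\},\{1\})$, the two predictors $\beta^eX_1$ and $\beta^eX_2$ are the same random variable. The matching relation holds almost surely with $\lambda=1$ and $\eta=0$, and $R$ misses the parent $X_1$.

\subsection{A Changing Noise Variance}

Let $Y=\beta^eX_1+\varepsilon_Y^e$ and $X_2=Y+\varepsilon_2$, where $(\beta^e,\operatorname{Var}\varepsilon_Y^e)$ is $(2,1)$ for $e=1$ and $(3,2)$ for $e=2$. For $(k,R,S)=(1,\{2\},\{1,2\})$,
\begin{align*}
L_1(x)&=x_1+\tfrac12x_2, & M_1(x)&=\tfrac13x_2,\\
L_2(x)&=x_1+\tfrac23x_2, & M_2(x)&=\tfrac14x_2.
\end{align*}
The IMP holds with $\lambda=-2$ and $\eta=(1,7/6)^\top$, and $R$ misses the parent $X_1$. Here the logarithm of the likelihood ratio has a term in $y^2$, so it is no longer of the form~\eqref{eq:ratio}.

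\begin{thebibliography}{10}

\bibitem{lingam}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen, ``A linear non-Gaussian acyclic model for causal discovery,'' \emph{Journal of Machine Learning Research}, vol.~7, pp.~2003--2030, 2006.

\bibitem{icp}
J.~Peters, P.~B\"uhlmann, and N.~Meinshausen, ``Causal inference by using invariant prediction: identification and confidence intervals,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~78, no.~5, pp.~947--1012, 2016.

\bibitem{dx-eusipco}
K.~Du and Y.~Xiang, ``An invariant matching property for distribution generalization under intervened response,'' in \emph{30th European Signal Processing Conference (EUSIPCO)}, 2022, pp.~1387--1391.

\bibitem{dx}
K.~Du and Y.~Xiang, ``Learning invariant representations under general interventions on the response,'' arXiv:2208.10027, 2022.

\bibitem{dxs}
K.~Du, Y.~Xiang, and I.~Soloveychik, ``Identifying direct causes using intervened target variable,'' arXiv:2307.07736, 2023.

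\bibitem{pearl}
J.~Pearl, \emph{Causality}, 2nd~ed. Cambridge University Press, 2009.

\bibitem{varici}
B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, A.~Kumar, and A.~Tajer, ``Score-based causal representation learning with interventions,'' arXiv:2301.08230, 2023.

\bibitem{saerens}
M.~Saerens, P.~Latinne, and C.~Decaestecker, ``Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure,'' \emph{Neural Computation}, vol.~14, no.~1, pp.~21--41, 2002.

\bibitem{wang}
Y.~Wang, C.~Squires, A.~Belyaeva, and C.~Uhler, ``Direct estimation of differences in causal graphs,'' arXiv:1802.05631, 2018.

\bibitem{bystrova}
D.~Bystrova and E.~Devijver, ``Constraint-based difference graph discovery in a linear setting,'' arXiv:2606.13947, 2026.

\end{thebibliography}

\end{document}
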